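\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Var}{Var}

\title{A Threshold Theorem for Mean Waiting Times in Polling Models\\
with Mixed Gated/Exhaustive Service}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper deals with stable cyclic polling systems with any number of queues, Poisson arrivals, and independent service and switch-over times with finite second moments. Each queue receives gated service, exhaustive service, or the mixed gated/exhaustive service of Boon and Adan, which is exhaustive for high priority customers and gated for low priority customers. We express every mean waiting time as a single integral of an explicit rational function, and we determine who gains, in terms of mean waiting time, when one queue changes from gated priority service to mixed service.

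The high priority customers of that queue always gain. Every other queue loses, in the sense of its load-weighted mean waiting time. The low priority customers gain if and only if the high priority load is below a threshold, the total traffic of the queue being fixed. Boon and Adan derived such a threshold for one queue with exponential service times and constant vacations, and stated without proof that their conclusions hold more generally. We prove the threshold property for the whole class of models. Another of their conclusions does not carry over: when the switch-over times are scaled up, the threshold tends to the full load of the queue if and only if they are all deterministic.
\end{abstract}

\section{Introduction}

A queue in a polling system can favour some of its customers in two ways: by serving them first, and by admitting them to a visit that has already started. Gated service with priorities \cite{bab2,bab} uses only the first. The mixed gated/exhaustive discipline of Boon and Adan \cite{ba} uses both, since high priority customers may pass the gate and overtake the low priority customers in front of it. One would expect the low priority customers to pay for this privilege. The surprising finding of \cite{ba} is that they sometimes profit from it.

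The analysis in \cite{ba} expresses the waiting time transforms in the joint queue length distribution at polling epochs. The mean waiting times then contain second moments that are known only as the solution of a linear system. An analytic comparison with gated service is made in one special case: a single queue with load $\rho$, exponential service times with mean 1, and vacations of constant length $S$. There the low priority customers gain precisely when the high priority load is less than
\begin{equation}\label{old}
\rho\,\frac{S-2\rho/(1+\rho)}{S+2\rho/(1+\rho)}.
\end{equation}
It is asserted in \cite[Section 8]{ba}, without proof, that the conclusions for this case extend to polling models with random switch-over times.

The present paper makes the mean waiting times explicit (Theorem \ref{thm:means}) and carries out the comparison in the full model of \cite{ba}, assuming only stability and finite second moments. The main result is Theorem \ref{thm:low}. Fix the total traffic of one queue, let $h$ be its high priority load, and let $\Delta_L(h)$ be the change in the mean low priority waiting time when this queue moves from gated to mixed service. Then \emph{$\Delta_L(h)/h$ is strictly increasing, and it is positive when $h$ is close to the total load of the queue}. Hence there is always a single threshold, possibly zero, below which the low priority customers gain. Unlike \eqref{old}, this threshold stays away from the total load when the switch-over times are scaled up, unless they are deterministic. Theorems \ref{thm:other} and \ref{thm:high} complete the comparison: the load-weighted mean waiting time of every other queue is strictly increasing in $h$, and the high priority customers always gain. In the classical model without priorities it follows that changing one queue from gated to exhaustive service increases the mean waiting time at each of the other queues.

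Mean waiting times in asymmetric polling systems are usually computed from linear systems or by iteration, as in the station time method \cite{fa}, the descendant set method \cite{kls} and mean value analysis \cite{wah}. Our starting point, a linear recursion for the visit times, is that of the station time method. Correlations between cycles have been studied by Vis et al.\ \cite{vbm}. That the mean switch-over time can be separated from the variance terms is known for gated and exhaustive systems from Fuhrmann \cite{fuh} and Cooper et al.\ \cite{cns}. As for comparisons between disciplines, Levy et al.\ \cite{lsb} order them by the total amount of work in the system, which does not determine the effect on an individual class. Explicit results for individual queues are available in heavy traffic \cite{ml} and for large deterministic switch-over times \cite{mei}. To our knowledge, the comparisons proved here, which require no limiting regime, are new.

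Section \ref{sec:model} describes the model and lists the known results that we use. In Section \ref{sec:cycle} we solve the recursion for the cycle and visit times, and Section \ref{sec:means} gives the mean waiting times. Section \ref{sec:corr} contains inequalities for the correlations between visit times, from which the comparison is derived in Section \ref{sec:comp}. We end with two examples and some open questions.

\section{Notation and model description}\label{sec:model}

One server attends to $Q_1,\dots,Q_N$ in cyclic order, $N\geq1$. High and low priority customers arrive at $Q_j$ in Poisson streams with rates $\lambda_{jH}$ and $\lambda_{jL}$, and have service times $B_{jH}$ and $B_{jL}$. A visit to $Q_j$ is followed by a switch-over time $S_j$. All arrival streams, service times and switch-over times are independent, and all service and switch-over times have finite second moments. We write
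\[
h_j=\lambda_{jH}E(B_{jH}),\qquad l_j=\lambda_{jL}E(B_{jL}),\qquad \rho_j=h_j+l_j>0,
\]
\[
b_j=\lambda_{jH}E(B_{jH}^2)+\lambda_{jL}E(B_{jL}^2),\qquad v_j=\Var(S_j),
\]
and assume that $\rho=\sum_j\rho_j<1$ and that $S=\sum_jS_j$ has positive mean.

During a visit the server serves the low priority customers found at the beginning of the visit, and all high priority customers, including new arrivals. High priority customers have non-preemptive priority, and each class is served in order of arrival. The visit ends when no eligible customer is left. Gated and exhaustive service are the cases $h_j=0$ and $l_j=0$.

The queue lengths at visit beginnings of $Q_1$ form a subcritical multitype branching process with immigration \cite{ba,res}. We work with the stationary version of the system, which is ergodic. The queue lengths at these epochs, and hence the visit times, have finite second moments, because the first two moments of the $n$th generation descending from one batch of immigrants decay geometrically. The mean cycle time is $c=E(S)/(1-\rho)$, and the mean visit time of $Q_j$ is $\rho_jc$.

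Let $V_{j,n}$ be the length of the $n$th visit to $Q_j$, and $I_{j,n}$ the intervisit time preceding it. The cycles that end at the beginning and at the completion of this visit have lengths
\[
C_{j,n}=V_{j,n-1}+I_{j,n},\qquad C^*_{j,n}=I_{j,n}+V_{j,n}.
\]
We omit $n$ when possible. By \cite[Section 6]{ba}, the mean waiting times, excluding service, are
\begin{equation}\label{known}
E(W_{jH})=\frac{b_jc+E(I_j^2)}{2(1-h_j)c},\qquad
E(W_{jL})=\Big(1+\frac{l_j}{1-h_j}\Big)\frac{E(C_j^2)}{2c}+\frac{h_j}{1-h_j}\frac{E(I_jC_j)}{c}.
\end{equation}

Without loss of generality, $Q_1$ is the queue whose discipline is changed. We abbreviate $h=h_1$, $l=l_1$, $r=\rho_1$, and put
\[
a=\frac{l}{1-h},\qquad s=1-h+l=(1-h)(1+a),\qquad \kappa=1+2r-a=1+r+h(1-a).
\]
Note that $l\leq a\leq r$. \emph{Whenever $h$ is varied, $r$, $b_1$, the other queues and the switch-over times are kept fixed.} This is the case if a given stream of customers is divided into two classes, either at random or according to service time.

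A superscript $G$ refers to the system in which both classes of $Q_1$ are gated, with the high priority customers in front of the gate served first. Its visit times are those of the system with the two classes of $Q_1$ merged, which is the case $h=0$. With the cycle time of that system, we have \cite{bab2,bab}
\begin{equation}\label{knownG}
E(W^G_{1L})=(1+r+h)\frac{E\big((C^G_1)^2\big)}{2c}.
\end{equation}
Finally, in the pseudo-conservation law (\cite{bg}, and \cite[Section 7]{ba} for this model) the discipline of $Q_1$ enters only through the mean work left behind at $Q_1$. This is $lrc$ under mixed service and $r^2c$ under gated service, so
\begin{equation}\label{pcl}
\sum_{j=1}^N\big(h_jE(W_{jH})+l_jE(W_{jL})\big)-\sum_{j=1}^N\big(h_jE(W^G_{jH})+l_jE(W^G_{jL})\big)=-hrc.
\end{equation}

\section{Cycle times and visit times}\label{sec:cycle}

Define
\[
\xi_{j,n}=V_{j,n}-h_jC^*_{j,n}-l_jC_{j,n}=(1-h_j)V_{j,n}-h_jI_{j,n}-l_jC_{j,n},\qquad
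\zeta_{j,n}=S_{j,n}-E(S_j).
\]
Condition on the lengths of all visits and switch-overs before visit $n$ to $Q_j$. The customers found at $Q_j$ have not influenced these lengths. Their numbers are therefore independent and Poisson, with means $\lambda_{jH}I_{j,n}$ and $\lambda_{jL}C_{j,n}$. Each of them contributes its service time $B$ to the visit, extended by the high priority busy periods generated during that service. This contribution has first and second moment
\[
\frac{E(B)}{1-h_j}\qquad\text{and}\qquad\frac{E(B^2)}{(1-h_j)^2}+\frac{E(B)\lambda_{jH}E(B_{jH}^2)}{(1-h_j)^3}.
\]
It follows that $\xi_{j,n}$ has conditional mean zero and, since $E(I_j)=(1-\rho_j)c$,
\[
E(\xi_{j,n}^2)=\lambda_{jH}E(B_{jH}^2)\frac{(1-\rho_j)c+l_jc}{1-h_j}+\lambda_{jL}E(B_{jL}^2)c=b_jc.
\]
In chronological order the $\xi_{j,n}$ and $\zeta_{j,n}$ are martingale differences. In particular they are uncorrelated.

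We let $z$ denote both the backward shift in $n$ and a complex variable, and put $u=1-z$. In the rest of this section all sequences are centred. From $C_j^*-C_j=uV_j$ and the definitions we obtain
\begin{equation}\label{rec}
(1-h_ju)C_j^*=(1+l_ju)C_j+u\xi_j,\qquad C_{j+1}=C_j^*+u\zeta_j,\qquad zC_{N+1}=C_1.
\end{equation}
This suggests the notation
\begin{equation}\label{defF}
\phi_j=\frac{1-h_ju}{1+l_ju},\qquad F_j=\phi_2\cdots\phi_j,\qquad F=F_N,\qquad
K=\frac{F-z}{u},\qquad M=\frac{\phi_1F-z}{u},
\end{equation}
with $F_1=1$, and
\begin{equation}\label{deff}
f=\frac1{(1-hu)K-rz}=\frac1{(1+lu)M}.
\end{equation}
We call $1-h_ju$ and $1/(1+l_ju)$ \emph{elementary factors}. They are the generating functions (GFs) of a Bernoulli variable with mean $h_j$ and a geometric variable with mean $l_j$. Thus $\phi_1F$ is the GF of a random variable $Z$ with mean $\rho$, and
\begin{equation}\label{tails}
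M=1-\sum_{k\geq0}P(Z>k)z^k.
\end{equation}
The same representation holds for $K$, with a variable $X$ that has GF $F$ and mean $\rho-r$. Consequently $1/M$, $1/K$ and $f$ have no poles in $|z|\leq1$, and their power series have nonnegative coefficients. The functions $F_j$ and $K$ do not depend on $h$.

Going once around the cycle with \eqref{rec} gives $zC_1^*=FC_1-uz\eta$, where
\begin{equation}\label{eta}
\eta=\sum_{j=2}^N\frac{F_{j-1}}{1+l_ju}\,\xi_j+\sum_{j=1}^NF_j\,\zeta_j.
\end{equation}
Since $C_1^*=C_1+uV_1$, this says that $u\big(KC_1-z(V_1+\eta)\big)=0$. The sequence in brackets is centred and does not depend on $n$, so it vanishes by ergodicity. Together with $(1-hu)V_1=rC_1+\xi_1$, this leads to
\begin{equation}\label{sol}
\begin{aligned}
V_1&=f\big(K\xi_1+rz\eta\big),& I_1&=zf\big((1-K)\xi_1+(1-h-lz)\eta\big),\\
C_1&=zf\big(\xi_1+(1-hu)\eta\big),\quad& C_1^*&=f\big(F\xi_1+z(1+lu)\eta\big).
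\end{aligned}
\end{equation}

\section{Mean waiting times}\label{sec:means}

For a function $G$ on the unit circle $z=e^{i\theta}$, write $\av{G}=\frac1{2\pi}\int_{-\pi}^{\pi}G(e^{i\theta})\,d\theta$. Define
\[
x=|u|^2=2-2\cos\theta,\qquad y=2-2\re(\bar zF),\qquad
\Omega=\sum_{j=2}^Nb_j\Big|\frac{F_{j-1}}{1+l_ju}\Big|^2+\sum_{j=1}^N\frac{v_j}{c}|F_j|^2.
\]
The sequences $\xi_1$ and $\eta$ are uncorrelated and have spectral densities $cb_1$ and $c\Omega$. All second moments now follow from \eqref{sol} by Parseval's identity.

\begin{theorem}\label{thm:means}
In the model of Section \ref{sec:model},
\begin{align}
E(W_{1H})&=\frac1{2(1-h)}\Big[(1-r)^2c+b_1+\av{|f|^2\big(b_1|1-K|^2+|1-h-lz|^2\Omega\big)}\Big],\label{WH}\\
E(W_{1L})&=\frac12\Big[\kappa c+\av{|f|^2\big(b_1(\kappa-hy)+(\kappa-hx)\Omega\big)}\Big],\label{WL}\\
E(W^G_{1L})&=\frac{1+r+h}2\Big[c+\av{|f^G|^2(b_1+\Omega)}\Big],\qquad f^G=\frac1{K-rz}.\label{WG}
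\end{align}
The formulas for the other queues follow by cyclic relabelling.
\end{theorem}

\begin{proof}
Equations \eqref{WH} and \eqref{WG} are immediate from \eqref{known}, \eqref{knownG} and \eqref{sol}. Because $\xi_{1,n}$ is uncorrelated with $C_{1,n}$, we have $(1-h)E(C_1V_1)=hE(I_1C_1)+lE(C_1^2)$. So \eqref{known} becomes
\[
2cE(W_{1L})=(1-a)E(C_1^2)+2E(C_1V_1).
\]
The means contribute $(1-a+2r)c^2=\kappa c^2$ to the right-hand side. For the contribution of $\eta$, use $\re u=x/2$ and $|1-hu|^2=1-h(1-h)x$ to find
\[
(1-a)|1-hu|^2+2r\re(1-hu)=\kappa-hx.
\]
The contribution of $\xi_1$ is $cb_1\av{|f|^2(1-a+2\re(\bar zK))}$. By \eqref{deff}, $\bar zK=\bar z/f+r+h(\bar zF-1)$, and $\av{|f|^2\bar z/f}=\av{\ol{zf}}=0$. Hence $2\re(\bar zK)$ may be replaced by $2r-hy$, which gives \eqref{WL}.
\end{proof}

We also need the load-weighted mean waiting time of a queue. Square the relation $(1-h_j)C_j^*=I_j+l_jC_j+\xi_j$, take expectations and compare with \eqref{known}. The result is
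\begin{equation}\label{weighted}
h_jE(W_{jH})+l_jE(W_{jL})=\frac{l_j(1+l_j)E(C_j^2)+h_j(1-h_j)E\big((C_j^*)^2\big)}{2c}.
\end{equation}

\section{Correlations between visit times}\label{sec:corr}

The integrand in \eqref{WL} need not be monotone in $h$ for fixed $\theta$. We therefore need information about the Fourier coefficients of the densities that occur in it.

\subsection{Monotonicity}

Call a function $\sum_{k\in\mathbb Z}\gamma_kz^k$ on the unit circle, with summable coefficients, \emph{unimodal} if $\gamma_{-k}=\gamma_k$ and $\gamma_0\geq\gamma_1\geq\dots\geq0$. A product of unimodal functions is unimodal. This is the discrete version of a classical observation of Wintner: each coefficient sequence is a nonnegative combination of indicators of sets $\{-n,\dots,n\}$, and the convolution of two such indicators is nonincreasing in $|k|$.

Throughout we write $d_k=\gamma_k-\gamma_{k+1}$, so that $d_{-1-k}=-d_k$. If $R$ is unimodal with coefficients $\gamma_k$, and $G=\sum_{k\geq0}G_kz^k$ has nonnegative summable coefficients, then
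\begin{equation}\label{pos}
\av{R\,\re(uG)}=\sum_{k\geq0}G_kd_k\geq0.
\end{equation}

\begin{lemma}\label{lem:yw}
Let $q=\sum_{j\geq1}q_jz^j$ with $q_j\geq0$ and $\sum_jq_j<1$, and let $\gamma_k$ be the Fourier coefficients of $|1-q|^{-2}$. Then $|d_k|\leq d_0$ for all $k$. If moreover $q_{j+1}\leq\frac59q_j$ for all $j\geq1$, then $|1-q|^{-2}$ is unimodal.
\end{lemma}

\begin{proof}
The function $(1-q)|1-q|^{-2}=1/(1-\bar q)$ contains no positive powers of $z$. This gives the Yule--Walker equations $\gamma_k=\sum_jq_j\gamma_{k-j}$, and hence $d_k=\sum_jq_jd_{k-j}$, for $k\geq1$. Therefore $\sup_{k\geq1}|d_k|\leq q(1)\sup_{k\geq0}|d_k|$. Since $d_0\geq0$, the first claim follows.

Let $k\geq1$ and suppose that $d_0,\dots,d_{k-1}\geq0$. With $t=5/9$,
\[
(1+q_{2k+1})d_k=\sum_{i=0}^{k-1}(q_{k-i}-q_{k+1+i})d_i-\sum_{i>k}q_{k+1+i}d_i
\geq q_kd_0\Big(1-t-\frac{t^{k+2}}{1-t}\Big).
\]
Here we kept only $i=0$ in the first sum and used $d_i\leq d_0$ in the second. The last factor is at least $\frac49-\frac{125}{324}>0$. By induction $d_k\geq0$ for all $k\geq0$. As $\gamma_k\to0$, the $\gamma_k$ are nonnegative as well.
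\end{proof}

\begin{lemma}\label{lem:uni}
If $\Gamma$ is a product of elementary factors, then $|\Gamma/M|^2$ is unimodal.
\end{lemma}

\begin{proof}
The function $|1-h_ju|^2$ has $\gamma_0=(1-h_j)^2+h_j^2$, $\gamma_1=h_j(1-h_j)$ and $\gamma_k=0$ for $k\geq2$. The coefficients of $|1+l_ju|^{-2}$ are proportional to $(l_j/(1+l_j))^{|k|}$. Both functions are unimodal, so it remains to treat $|M|^{-2}$.

Log-concavity of sequences is preserved by convolution and by taking tail sums. Thus $t_k=P(Z>k)$, $k\geq-1$, is log-concave, with $t_{-1}=1$. If $t_{j+1}>\frac59t_j$ for some $j\geq1$, then all earlier ratios also exceed $\frac59$, and
\[
\rho\geq t_0+t_1+t_2>\tfrac59+\tfrac{25}{81}+\tfrac{125}{729}>1,
\]
a contradiction. By \eqref{tails}, Lemma \ref{lem:yw} applies with $q_j=t_j/(1-t_0)$.
\end{proof}

\subsection{Upper and lower bounds}

Let $\Pi$ be a \emph{subproduct} of $F$, that is, the product of a subset of its $2(N-1)$ elementary factors. From now on $\gamma_k$ denotes the $k$th Fourier coefficient of the probability density $|\Pi f|^2/\av{|\Pi f|^2}$. For the subproducts that occur in \eqref{eta}, these are the autocorrelations of the corresponding part of $V_1$. We have $\gamma_0=1$, and $d_k\geq0$ for $k\geq0$ by Lemma \ref{lem:uni}. We compare the $\gamma_k$ with the coefficients of
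\[
g=(1-h)Kf=\sum_{k\geq0}g_kz^k.
\]

\begin{lemma}\label{lem:g}
For all $k\geq0$:
\begin{itemize}
\item[(i)] $g_0=1$ and $0\leq ag_k\leq g_{k+1}\leq1$;
\item[(ii)] $d_0\leq1-a$, and if $\Pi=1$ then $d_k\leq d_0$;
\item[(iii)] $a\gamma_k\leq(1+a)g_k$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By \eqref{deff}, $g=1/(1-q)$ with $q=az+\frac{rz}{1-h}(1/K-1)$. The coefficients of $q$ are nonnegative, $q(0)=0$, and $q(1)<1$ because $g(1)>0$. So $(g_k)$ is a defective renewal sequence in which a step of length one has probability at least $a$.

(ii) Write $\Pi f=\sum_{n\geq0}e_nz^n$, so that $\gamma_k=\sum_ne_ne_{n+k}/\sum_ne_n^2$. Since $\Pi f=g\,\Pi/((1-h)K)$, part (i) shows that $(1-az)\Pi f$ has nonnegative coefficients. Thus $e_{n+1}\geq ae_n\geq0$, and $\gamma_1\geq a$. Next, $0<K(0)\leq1$ and the other coefficients of $K$ are nonpositive. Hence all positive powers in $1/f=(1-h+hz)K-rz$ have nonpositive coefficients, while $1/f(1)=1-\rho>0$. The first part of Lemma \ref{lem:yw} now gives $d_k\leq d_0$ for $\Pi=1$.

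(iii) We use a deterministic fluid polling system. Work flows into each class at a rate equal to its load, the server works at rate one, and switching takes no time. Queue $Q_1$ is as before. Each elementary factor of $F$ is made into a queue of its own: an exhaustive queue with load $h_j$ for $1-h_ju$, and a gated queue with load $l_j$ for $1/(1+l_ju)$. The queues belonging to $\Pi$ are visited directly after $Q_1$. This system has the same $F$, $K$ and $f$. If it starts empty, the derivation of \eqref{sol} applies to the GFs of its visit times, and the factor $u$ can be cancelled algebraically. Furthermore, at the end of a visit to $Q_1$, all later visit times are linear functions, with nonnegative coefficients, of the amounts of work present.

In a first experiment, put $1-h$ units of high priority work into $Q_1$ just before visit $0$. Then $\xi_1=1-h$ and $\eta=0$, so visit $k$ to $Q_1$ lasts $g_k$. At the end of visit $0$, which has length one, class $1H$ is empty and every other class holds an amount of work equal to its load.

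In a second experiment, add no work, but let the server pause for one time unit in cycle $-1$, after the queues belonging to $\Pi$. Then $\xi_1=0$ and $z\eta=\Pi$, so that, with $e_{-1}=0$,
\[
V_{1,n}=re_n,\qquad C^*_{1,n}=(1+l)e_n-le_{n-1}\leq(1+l)e_n.
\]
At the end of visit $n\geq0$, class $1H$ is empty and all work present has arrived during the last $C^*_{1,n}$ time units. Class by class, this state is at most $(1+l)e_n$ times the state at the end of visit $0$ in the first experiment. Therefore $re_{n+k}\leq(1+l)e_ng_k$ for $k\geq1$, and trivially for $k=0$. Multiplying by $e_n$ and summing over $n$ gives $r\gamma_k\leq(1+l)g_k$. Since $l\leq a\leq r$, this proves (iii).
\end{proof}

\section{Comparison with gated service}\label{sec:comp}

\subsection{Low priority customers}

The integral in \eqref{WL} is a sum of $2N$ terms $\alpha\,p(h)$, one for each source of randomness. Here
\[
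p(h)=\av{|\Pi f|^2(\kappa-hY)},
\]
and $\alpha$, $\Pi$ and $Y$, none of which depends on $h$, are given in Table \ref{tab}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Source & $\alpha$ & $\Pi$ & $Y$\\ \hline
traffic at $Q_1$ & $b_1$ & $1$ & $y$\\
traffic at $Q_j$, $j=2,\dots,N$ & $b_j$ & $F_{j-1}/(1+l_ju)$ & $x$\\
switch-over time $S_j$, $j=1,\dots,N$ & $v_j/c$ & $F_j$ & $x$\\ \hline
\end{tabular}
\caption{The terms of the integral in \eqref{WL}.}\label{tab}
\end{table}

In \eqref{WG} the place of $p(h)$ is taken by $(1+r+h)p(0)/(1+r)$. The difference between the two is $hD(h)$, where
\begin{equation}\label{defD}
D(h)=\frac{p(h)-p(0)}h-\frac{p(0)}{1+r}.
\end{equation}
Since $|M|\geq1-\rho$ on the unit circle, $p$ is smooth on $[0,r]$, and $D$ extends continuously to $h=0$. Our goal is to show that $D$ is positive and nondecreasing.

Fix a source. In this subsection a bar over a real-valued function denotes its mean under the density $|\Pi f|^2/\av{|\Pi f|^2}$, and $\Var$ refers to the same density. Put
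\[
w=uKf,\qquad U=2s\re w=2(1+a)\re(ug),\qquad m=\ol Y.
\]
From \eqref{deff} we see that
\begin{equation}\label{deriv}
\frac{\partial f}{\partial h}=wf,\qquad \frac{\partial|f|^2}{\partial h}=\frac Us|f|^2,\qquad f=(1+hw)f^G.
\end{equation}

\begin{lemma}\label{lem:mom}
For each source and each $h\in[0,r]$:
\begin{itemize}
\item[(a)] $s^2|w|^2\leq U\leq4$ on the unit circle;
\item[(b)] $0\leq m\leq2(1-a)$ and $\ol{Y^2}\leq3m$;
\item[(c)] $\ol U\geq m+a$, with strict inequality if $a>0$;
\item[(d)] $\ol{YU}\leq(2-a)\ol U+(1+a)m$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $z=1$ we have $w=0$. Otherwise
\[
\frac1w=\frac1u-h+\frac r{1-F/z}.
\]
As $\re(1/u)=\frac12$ and $|F|\leq1$, we get $\re(1/w)\geq\frac12-h+\frac r2=\frac s2$. Thus $U\geq s^2|w|^2\geq U^2/4$.

(b) Let $x_k=2-2\cos k\theta$, so that $\ol{x_k}=2(1-\gamma_k)$. Then $Y=E(x_J)$, where $J=1$ if $Y=x$, and $J=|X-1|$ if $Y=y$. Recall that $X$ has GF $F$ and mean $\mu=\rho-r<1$. Since $P(X=0)=\prod_{j\geq2}\frac{1-h_j}{1+l_j}\leq\frac1{1+\mu}$,
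\[
E|X-1|=\mu-1+2P(X=0)\leq\frac{1+\mu^2}{1+\mu}\leq1.
\]
So $E(J)\leq1$ in both cases. If $Y=x$, then $m=2d_0$. If $Y=y$, then $\Pi=1$, and $1-\gamma_J\leq Jd_0$ by Lemma \ref{lem:g}(ii). In either case
\begin{equation}\label{m}
0\leq m\leq2d_0\leq2(1-a).
\end{equation}
By Jensen's inequality and $\gamma_{2J}\leq\gamma_J$,
\[
\ol{Y^2}\leq E\big(\ol{x_J^2}\big)=E(6-8\gamma_J+2\gamma_{2J})\leq6E(1-\gamma_J)=3m.
\]

(c) We have $\ol U=2(1+a)\sum_{k\geq0}g_kd_k$. Use $(1+a)g_0=1+a\gamma_0$, and Lemma \ref{lem:g}(iii) for $k\geq1$. Because $2\gamma_kd_k=\gamma_k^2-\gamma_{k+1}^2+d_k^2$, this gives
\[
\ol U\geq2d_0+2a\sum_{k\geq0}\gamma_kd_k=2d_0+a+a\sum_{k\geq0}d_k^2.
\]
The claim follows from \eqref{m} and $\sum_{k\geq0}d_k=1$.

(d) For an integer $j\geq1$,
\[
\ol{x_jU}=2(1+a)\sum_{k\geq0}g_k(2d_k-d_{k+j}-d_{k-j}).
\]
Here $d_{k+j}\geq0$, and by Lemma \ref{lem:g}(i),
\[
-\sum_{k\geq0}g_kd_{k-j}=\sum_{k=0}^{j-1}g_kd_{j-1-k}-\sum_{k\geq0}g_{k+j}d_k\leq1-\gamma_j-a^j\sum_{k\geq0}g_kd_k.
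\]
Hence $\ol{x_jU}\leq(2-a^j)\ol U+(1+a)\ol{x_j}\leq j(2-a)\ol U+(1+a)\ol{x_j}$. The final bound also holds for $j=0$. Put $j=J$ and take expectations.
\end{proof}

\begin{proposition}\label{prop}
For each source, $D$ is positive and nondecreasing on $[0,r]$.
\end{proposition}

\begin{proof}
Let $A=\av{|\Pi f|^2}$. By \eqref{deriv} and $d\kappa/dh=(1-a)/(1-h)$,
\begin{equation}\label{three}
\frac{p(h)}A=\kappa-hm,\qquad
\frac{p'(h)}A=\frac{1-a}{1-h}-m+\frac{\kappa\ol U-h\ol{YU}}s,\qquad
\frac{p(0)}A=(1+r)\ol{|1+hw|^{-2}}.
\end{equation}
At $h=0$ we have $a=r$ and $\kappa=s=1+r$. So $D(0)=p'(0)-A=A(\ol U-m-r)$, which is positive by Lemma \ref{lem:mom}(c). It remains to prove that $D'(h)\geq0$ for $0<h<r$.

\emph{Step 1: a pointwise bound.} Substitute \eqref{three} and $\kappa=1+r+h(1-a)$ into $h^2D'(h)=hp'(h)-p(h)+p(0)$. This yields
\begin{equation}\label{Dprime}
\frac{sD'(h)}A=1-a^2+(1-a)\ol U-\ol{YU}+\ol\Phi,\qquad
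\Phi=\frac{s(1+r)}{h^2}\Big(\frac{hU}s-1+\frac1{|1+hw|^2}\Big).
\end{equation}
Put $\beta=h/(1+l)\in(0,1)$ and $\sigma=(1-\beta)/(1+\beta)$. Then $s=(1-\beta)(1+l)$ and $1+r=(1+\beta)(1+l)$. Lemma \ref{lem:mom}(a) gives $|1+hw|^2\leq1+\beta U/(1-\beta)^2$ and $(1-\beta)^2+\beta U\leq(1+\beta)^2$. Therefore
\begin{align}
\Phi&\geq\frac{(1+\beta)U(U-1+\beta)}{(1-\beta)^2+\beta U}
=(1+\beta)(U-1+\beta)+\frac{(1-\beta^2)(U-1+\beta)^2}{(1-\beta)^2+\beta U}\nonumber\\
&\geq(1+\beta)(U-1+\beta)+\sigma(U-1+\beta)^2.\label{Phi}
\end{align}

\emph{Step 2: the term $\ol{YU}$.} We split this term in the proportions $1-\beta$ and $\beta$. By Lemma \ref{lem:mom}(b), $\Var(Y)\leq m(3-m)$. The Cauchy--Schwarz inequality and $(1-\beta)^2/\sigma=1-\beta^2$ then give
\[
(1-\beta)\ol{YU}\leq(1-\beta)m\ol U+\sigma\Var(U)+\frac{1-\beta^2}4m(3-m).
\]
For $\beta\ol{YU}$ we use Lemma \ref{lem:mom}(d). When these bounds and \eqref{Phi} are inserted in \eqref{Dprime}, the terms $\sigma\Var(U)$ cancel. Writing $n=m+a-1$, we obtain $sD'(h)/A\geq\Psi(\ol U)$, where
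\[
\Psi(t)=\beta^2-a^2+\big(1-(1-\beta)n\big)t+\sigma(t-1+\beta)^2-\frac{1-\beta^2}4m(3-m)-\beta(1+a)m.
\]
The function $\Psi$ is convex, and $\Psi'(1+n)=1+2\sigma\beta+(1-\beta)\sigma n\geq0$ because $n\geq-1$. Since $\ol U\geq1+n$ by Lemma \ref{lem:mom}(c),
\begin{equation}\label{last}
\frac{sD'(h)}A\geq\Psi(1+n)=1-a^2+\beta a(1-m)-\sigma\beta(2-a-m)^2-\frac{1-\beta^2}4m(3-m).
\end{equation}
The equality uses $\sigma(n+\beta)^2-(1-\beta)n^2=\beta-\beta^2-\sigma\beta(1-n)^2$.

\emph{Step 3: the sign.} Regard the right-hand side of \eqref{last} as a function of $a$, for fixed $\beta$ and $m$. It is concave, and $0\leq a\leq1-m/2$, so it suffices to check the two end points. At $a=0$, since $\sigma\beta\leq\frac14$ and $0\leq m\leq2$, it is at least
\[
1-\tfrac14(2-m)^2-\tfrac14m(3-m)=\tfrac m4\geq0.
\]
At the other end point $m=2(1-a)$, and it equals
\[
\frac{1-a}2\big(1-2a\beta+(1+2a)\beta^2\big)+\beta(1-\sigma)a^2.
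\]
This is nonnegative because $1-2a\beta+\beta^2\geq(1-\beta)^2$.
\end{proof}

Write $D_j^B$ and $D_j^S$ for the functions \eqref{defD} that belong to the traffic at $Q_j$ and to $S_j$, and let
\[
A_B(h)=\sum_{j=1}^Nb_jD_j^B(h),\qquad A_S(h)=\sum_{j=1}^Nv_jD_j^S(h).
\]
These are explicit integrals that do not involve the mean switch-over times. We can now state the main result.

\begin{theorem}\label{thm:low}
In the model of Section \ref{sec:model}, for $0<h<r$,
\begin{equation}\label{Delta}
\Delta_L(h):=E(W_{1L})-E(W^G_{1L})=\frac h2\Big[A_B(h)+\frac{A_S(h)}c-\frac{r-h}{1-h}\,c\Big].
\end{equation}
The function $A_B$ is positive, continuous and nondecreasing on $[0,r]$. So is $A_S$, unless all switch-over times are deterministic, in which case $A_S=0$. Moreover:
\begin{itemize}
\item[(i)] $\Delta_L(h)/h$ is strictly increasing, and there is a unique $h^*\in[0,r)$ such that
\[
E(W_{1L})<E(W^G_{1L})\ \text{ for }0<h<h^*,\qquad E(W_{1L})>E(W^G_{1L})\ \text{ for }h^*<h<r.
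\]
We have $h^*>0$ if and only if $rc^2>A_B(0)c+A_S(0)$. In that case $h^*$ is the unique zero of the bracket in \eqref{Delta}.
\item[(ii)] For given $h$, we have $E(W_{1L})<E(W^G_{1L})$ if and only if
\[
E(S)>(1-\rho)\,\frac{A_B(h)+\sqrt{A_B(h)^2+4aA_S(h)}}{2a}.
\]
\item[(iii)] If every $S_j$ is replaced by $\tau S_j$, then $h^*$ is nondecreasing in $\tau$. It tends to $r$ as $\tau\to\infty$ if and only if all switch-over times are deterministic.
\end{itemize}
\end{theorem}

\begin{proof}
Subtract \eqref{WG} from \eqref{WL} and use $\kappa-(1+r+h)=-ha$ to get \eqref{Delta}. The properties of $A_B$ and $A_S$ follow from Proposition \ref{prop}. Since $a=(r-h)/(1-h)$ decreases strictly from $r$ to $0$, the bracket in \eqref{Delta} is continuous, strictly increasing, and positive at $h=r$. This proves (i). Solving the quadratic inequality for $c$ gives (ii).

Scaling multiplies $c$ by $\tau$ and $A_S$ by $\tau^2$. In terms of the unscaled quantities, the low priority customers then gain if and only if
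\[
\frac{r-h}{1-h}>\frac{A_B(h)}{\tau c}+\frac{A_S(h)}{c^2}.
\]
This condition weakens as $\tau$ grows. If $A_S=0$, every $h<r$ satisfies it for large $\tau$. Otherwise it forces $r-h>(1-r)A_S(0)/c^2>0$, whatever the value of $\tau$.
\end{proof}

\subsection{Customers in the other queues}

For the other queues, gated service at $Q_1$ is the same as $h=0$. The next theorem therefore includes the comparison with gated service.

\begin{theorem}\label{thm:other}
For every $j\neq1$, the quantities $E(C_j^2)$, $E((C_j^*)^2)$ and $h_jE(W_{jH})+l_jE(W_{jL})$ are strictly increasing in $h\in[0,r]$. In particular, so is the mean waiting time at $Q_j$ if $Q_j$ is purely gated or purely exhaustive.
\end{theorem}

\begin{proof}
By \eqref{weighted} it suffices to consider the variances of $C_j$ and $C_j^*$. Apply \eqref{deff}, \eqref{eta} and \eqref{sol} with $Q_j$ in the role of $Q_1$. This relabelling does not change $M$. Up to a power of $z$, the coefficient of each $\xi_k$ and $\zeta_k$ has the form $\Gamma/M$, where $\Gamma$ is a product of elementary factors. The part of $\Gamma$ that belongs to $Q_1$ is $1/(1+lu)$, $1$ or $\phi_1$. Each variance is thus a linear combination, with nonnegative weights independent of $h$, of terms
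\[
\av{|\Pi f|^2},\qquad\av{|\Pi/M|^2},\qquad\av{|\Pi(1-hu)f|^2},
\]
where $\Pi$ is a subproduct of $F$. The noise $\xi_1$ gives a term of the first kind with positive weight.

A term of the first kind has derivative $\av{|\Pi f|^2U}/s$. This is strictly positive by Lemma \ref{lem:mom}(a), because $w\neq0$ for $z\neq1$. For the other two, \eqref{deff} gives
\[
\frac{\partial}{\partial h}\frac1M=\frac1M\cdot\frac{ruFf}{1+lu},\qquad
\frac{\partial}{\partial h}\big((1-hu)f\big)=ruzf^2.
\]
Since $z(1-h\bar u)=h+(1-h)z$ on the unit circle, their derivatives are
\[
2r\av{|\Pi/M|^2\,\re\frac{uFf}{1+lu}}\qquad\text{and}\qquad
2r\av{|\Pi f|^2\,\re\big(u\,(h+(1-h)z)f\big)}.
\]
Both are nonnegative by Lemma \ref{lem:uni} and \eqref{pos}.
\end{proof}

\subsection{High priority customers}

\begin{theorem}\label{thm:high}
For $0<h<r$,
\[
E(W^G_{1H})-E(W_{1H})>\Big(r-\frac{l^2}{2(1-h)}\Big)c>\frac{rc}2.
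\]
\end{theorem}

\begin{proof}
By \eqref{pcl} and Theorem \ref{thm:other}, $h\big(E(W^G_{1H})-E(W_{1H})\big)\geq hrc+l\Delta_L(h)$. Theorem \ref{thm:low} gives $\Delta_L(h)>-hac/2$. Divide by $h$ and note that $al<r$.
\end{proof}

\section{Numerical results}

\subsection*{Example 1}

For $N=1$ the model is a vacation queue with general service and vacation times. Here $F=K=1$, $y=x$ and $f=1/(1-h-lz)$. From $\av{|f|^2}=1/((1-r)s)$ and $\av{x|f|^2}=2/((1-h)s)$ we find, for both sources,
\[
p(h)=\frac1{(1-r)(1-h)},\qquad D(h)=\frac{r+h}{(1-r^2)(1-h)}.
\]
Theorem \ref{thm:low} gives
\[
h^*=r\,\frac{\max\{E(S)-\nu,0\}}{E(S)+\nu},\qquad
\nu=\frac1{1+r}\Big(b_1+(1-r)\frac{\Var(S)}{E(S)}\Big).
\]
Exponential service times with mean 1 have $b_1=2r$, and with constant vacations we recover \eqref{old}. With exponential vacations, however, $h^*\to r^2$ as $E(S)\to\infty$. For $r=\frac12$, the low priority customers then lose whenever at least half of the load has high priority, however long the vacations are. If the squared coefficient of variation of $S$ is at least $(1+r)/(1-r)$, they never gain.

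\subsection*{Example 2}

We return to the two-queue system of \cite[Example 1]{ba}. It has $r=0.6$, a gated second queue with load $0.2$, and exponential service times with mean 1. The switch-over times are deterministic with sum $S$. Now
\[
f=\frac{1.2-0.2z}{1-h-(0.92-1.2h)z+(0.12-0.2h)z^2},
\]
and evaluation of \eqref{WL} and \eqref{WG} leads to
\begin{align*}
E(W_{1L})&=\frac{4-3h}{1-h}\,S+\frac{2384-4790h+2375h^2}{3(1-h)(11-10h)(17-20h)},\\
E(W^G_{1L})&=\Big(1+\frac{5h}8\Big)\Big(4S+\frac{2384}{561}\Big).
\end{align*}
For $h=0.2$ and $S=20$ these are $90.417$ and $94.781$, while \eqref{WH} gives $11.167$. All three values agree with \cite[Table 2]{ba}. By Theorem \ref{thm:low}(i), comparing the derivatives at $h=0$ is enough to decide whether any value of $h$ benefits the low priority customers. This is the case if and only if $S>S_0$, where $S_0\approx1.279$. For $S=10$ the threshold is $h^*\approx0.460$.

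\section{Possible extensions and variations}

\paragraph{Higher moments.} All comparisons in this paper concern means. The representation \eqref{sol} holds along sample paths, but the $\xi_{j,n}$ are only uncorrelated, not independent. Comparing variances or distributions of waiting times would require further arguments.

\paragraph{Other service disciplines.} The other queues enter the proofs through their elementary factors and through the fluid argument in Lemma \ref{lem:g}. We have not treated systems in which they use other branching-type disciplines, such as binomial-gated service, and we do not know whether Theorem \ref{thm:low} holds for them.

\end{document}
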